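# A SHORT PROOF OF THE CONDITIONS FOR REPRESENTING N STATE MARKOV PROCESSES AS GENERAL ALL OR NONE MODELS

Claude

*Autonomous unpublished manuscript*

Steiner and Greeno characterized the absorbing Markov chains whose successes and errors obey the General All or None model. Their proof expands the chain into infinitely many states and then lumps these into three. This paper obtains the characterization by computing the probability of one data sequence. The computation also shows that one of their two conditions is redundant. Their matrix criteria follow in a few lines each, and two errors in the printed statements are corrected.

The General All or None model (G. A. N.) of Greeno and Steiner [1964] describes sequences of successes and errors that contain finitely many errors. Label a trial $\mathcal E$ if it is an error, $\mathcal S'$ if it is a success with an error still to come, and $\mathcal A$ otherwise. The model asserts that these labels form a Markov chain with transition matrix

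$$
(1)\qquad
\begin{array}{c|ccc}
 & \mathcal A & \mathcal S' & \mathcal E\\ \hline
\mathcal A & 1&0&0\\
\mathcal S' & 0&1-w&w\\
\mathcal E & u&(1-u)(1-v)&(1-u)v
\end{array}
\qquad 0\le u,v,w\le 1 .
$$

Suppose that the data come from a chain with several error states and several success states. When do the labels still obey (1)? The main theorem of Steiner and Greeno [1969, Theorem 1] answers this with two conditions, one on the waiting time between errors and one on runs of errors. To prove sufficiency, they introduce a new state for each pair consisting of an error state and a number of subsequent successes. They calculate the transition probabilities of these states conditional on a further error, verify the Markov property, and apply the theory of lumpability [Burke & Rosenblatt, 1958; Kemeny & Snell, 1960]. We know of no other published proof.

The proof below needs no auxiliary states, no conditioning on future errors, and no lumpability theorem. The probability of a data sequence is a product with one factor for each error, and (1) gives the same factors.

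The ingredients are old. Steiner and Greeno [1969] use this product as a likelihood for a model with one error state, although not in proving their theorem. That waiting times are independent when their distribution does not depend on the current state is a standard observation in Markov renewal theory. See Çinlar [1969] for that theory, and Simon [1979] for equivalences between such processes. Wandell, Greeno, and Egan [1974] also compare Markov learning models through their likelihoods, using a change of basis. The contribution here is to observe that the product alone proves the theorem. No result from these papers is assumed.

## Analysis of Sequences of Successes and Errors

### Recurrence Analysis

Let $T$ be a Markov chain with stationary transition probabilities, error states $E_1,\dots,E_N$, success states $S_1,\dots,S_M$, and learned states $L_1,\dots,L_R$. The learned states produce successes. The chain is *absorbing*: from any start it enters the class of learned states with probability one, and it never leaves that class. Hence the number of errors is finite with probability one.

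*Definition 1.* $T$ belongs to the G. A. N. over a set of initial vectors if there is a matrix (1) such that, for each of these vectors, the labels form a Markov chain with that matrix. An *error start* is an initial vector concentrated on the error states.

Given that $T$ is in $E_i$, let $f_J(i)$ be the probability that the next error comes exactly $J$ trials later, and let $h_J(i)$ be the probability that the next $J$ trials are all errors. We take $0^0=1$.

*Theorem 1.* $T$ belongs to the G. A. N. over all error starts if and only if there are $\gamma,\delta,\beta\in[0,1]$ such that, for every $i$,

$$
(2)\qquad f_1(i)=\gamma,\qquad f_J(i)=\delta\beta^{J-2}\quad(J\ge2).
$$

In that case $h_J(i)=\gamma^J$ for every $i$ and every $J\ge1$.

*Proof.* Start $T$ in $E_i$. Then $f_J(i)$ is the probability that the next labels are $J-1$ copies of $\mathcal S'$ followed by $\mathcal E$. If the labels obey (1), multiplying its entries gives (2), with

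$$
\gamma=(1-u)v,\qquad \delta=(1-u)(1-v)w,\qquad \beta=1-w .
$$

Conversely, assume (2), and write $f_J$ for the common value of the $f_J(i)$. We may take $\beta<1$: since $\sum f_J\le1$, the value $\beta=1$ forces $\delta=0$, and then $\beta=0$ serves equally well. Put $s=\delta/(1-\beta)$. From every error state, the probability of no further error is $u=1-\sum f_J=1-\gamma-s$. The matrix

$$
(3)\qquad Q=\begin{bmatrix}1&0&0\\0&\beta&1-\beta\\u&s&\gamma\end{bmatrix}
$$

has the form (1), with $w=1-\beta$ and $v=\gamma/(1-u)$ (any $v$ if $u=1$).

Take any error start, and consider the label sequence whose errors fall exactly on trials $1=n_0<n_1<\dots<n_k$, where $k\ge0$. Call $J_r=n_r-n_{r-1}$ its gaps. Given any history of $T$ that ends in an error state, the next error comes $J$ trials later with probability $f_J$, and never comes with probability $u$. This follows from the Markov property of $T$, because these numbers are the same for all error states. Conditioning successively at $n_0,\dots,n_k$, we find that the sequence has probability

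$$
(4)\qquad f_{J_1}f_{J_2}\cdots f_{J_k}\,u .
$$

The chain $Q$, started in $\mathcal E$, gives it the same probability. A gap of length one contributes $\gamma=f_1$, a gap of length $J\ge2$ contributes $s\beta^{J-2}(1-\beta)=f_J$, and the final passage to $\mathcal A$ contributes $u$. These countably many sequences have total probability one under $T$, hence also under $Q$, so the two distributions coincide. In particular, $h_J(i)=\gamma^J$ by (3). ∎

The statement printed by Steiner and Greeno differs from this one in two ways. First, it includes $h_J(i)=\gamma^J$ as a second condition, which Theorem 1 shows to be a consequence of the first.

Second, it has $\alpha\beta^{J-1}$, with $0\le\alpha,\beta\le1$, in place of $\delta\beta^{J-2}$. Their sufficiency assertion is thus the case $\delta=\alpha\beta$. Their necessity assertion follows with $\alpha=\delta/\beta$, which is their own choice, whenever this ratio is defined and at most one. That proviso cannot simply be omitted. The chain (1) itself, with $u=v=\frac12$, has $f_2=w/4$ and $f_3=w(1-w)/4$. It requires $\alpha>1$ if $\frac45<w<1$, and it admits no $\alpha$ if $w=1$. The form (2) includes these cases.

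Definition 1 asks for one matrix common to all the initial vectors, as does the original proof. The theorem also holds under the weaker reading of membership.

*Corollary 1.* If the labels obey (1) for each error start, with parameters that may depend on the start, then (2) holds with constants independent of $i$.

*Proof.* The first paragraph of the preceding proof gives the form (2) for each $i$ separately. Under any matrix (1), the probability that the first two gaps both equal $J$ is the square of the probability that the first does. Applying this to the starts $E_i$, $E_k$, and their equal mixture gives

$$
\frac{f_J(i)^2+f_J(k)^2}{2}=\left(\frac{f_J(i)+f_J(k)}{2}\right)^2 .
$$

Hence $f_J(i)=f_J(k)$. ∎

The conditional form of the criterion [Steiner & Greeno, 1969, Theorem 2] is immediate. Suppose that each $f(i)=\sum_J f_J(i)$ is positive, and put $g_J(i)=f_J(i)/f(i)$. Summing (2) shows that $f(i)$ is independent of $i$, and a common factor does not affect the form (2). So membership holds exactly when the $f(i)$ are all equal and the $g_J(i)$ have the form (2).

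### Matrix Analysis

Let $D$, $G$, and $C$ be the blocks of the transition matrix of $T$ leading from error states to error states, from error states to success states, and from success states to success states. Let $\mathbf 1$ be a column of ones, and put $d=D\mathbf 1$. Let $b$ be the column whose entry $b_j$ is the probability of an error immediately after $S_j$. No learned state can occur between two errors, so

$$
(5)\qquad f_1(i)=d_i,\qquad f_{J+2}(i)=(GC^Jb)_i\quad(J\ge0).
$$

Steiner and Greeno call a class of states *unitary* when its passage probabilities decrease geometrically at a common rate. In matrix notation their definition is as follows.

*Definition 2.* The success class is unitary over a set of nonnegative row vectors if there is a $\beta\in[0,1]$ such that $xC^Jb=\beta^Jxb$ for every $x$ in the set and every $J\ge0$. For the error class, replace $C$ by $D$ and $b$ by the exit vector $\mathbf 1-d$.

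The success class is unitary over all vectors exactly when $Cb=\beta b$ for some $\beta\in[0,1]$. For necessity, take $J=1$ and let $x$ run through the unit vectors; for sufficiency, iterate. This is the criterion of their Theorem 3.

Also, $d=\gamma\mathbf 1$ gives $D^J(\mathbf 1-d)=\gamma^J(\mathbf 1-d)$, so it makes the error class unitary. Their Theorems 4 and 5 list this last property as a separate condition. It can therefore be omitted from the two corresponding theorems below.

*Theorem 2.* $T$ belongs to the G. A. N. over all error starts if and only if

(A) the success class is unitary over the vectors of success-state probabilities that occur, on any trial, after an error start;

(B) $d=\gamma\mathbf 1$ and $Gb=\delta\mathbf 1$ for some constants $\gamma,\delta$.

*Proof.* By (5), condition (2) is equivalent to (B) together with

$$
(6)\qquad GC^Jb=\beta^JGb\quad(J\ge0).
$$

The rows of $G$ occur on trial 2, so (A) implies (6). Conversely, splitting according to the most recent error expresses each vector in (A) as a linear combination of rows of the matrices $GC^k$. By (6), $GC^kC^Jb=\beta^JGC^kb$, which gives (A). ∎

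*Theorem 3.* $T$ belongs to the G. A. N. over all initial vectors if and only if (B) holds and $Cb=\beta b$ for some $\beta\in[0,1]$.

*Proof.* Assume membership. Theorem 2 gives (B). From $S_j$, the labels begin $\mathcal S'\mathcal E$ with probability $b_j$, and they begin $\mathcal S'\mathcal S'\mathcal E$ with probability $(Cb)_j$. Under (1) the second probability is $1-w$ times the first. Thus $Cb=(1-w)b$.

Now assume the two conditions. From $S_j$, the first error falls on trial $J+2$ with probability $(C^Jb)_j=\beta^Jb_j$. These probabilities are summable, so $\beta<1$ unless $b=0$, in which case we choose $\beta=0$. By (5), condition (2) holds with this $\beta$, and the matrix $Q$ of (3) serves for all error starts.

For the start $S_j$, put $p=b_j/(1-\beta)$. The first error falls on trial $J+2$ with probability $p\beta^J(1-\beta)$, and there is no error with probability $1-p$. The same is true of $Q$ started in $\mathcal S'$ with probability $p$ and in $\mathcal A$ otherwise. From the first error onward both processes follow (4), so their distributions agree.

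A start in a learned state corresponds to a start in $\mathcal A$. Thus $Q$ serves for every initial state, and hence for every mixture of initial states. ∎

Theorem 5 of Steiner and Greeno has the further condition $Gb=\beta d$. That condition is not necessary. The chain (1) with $u=w=\frac12$ and $v=0$ belongs to the G. A. N. over all initial vectors, yet it has $Gb=\frac14$ and $d=0$. For $u<1$, the equation $\delta=\beta\gamma$ selects the special case $v=w$.

## Application to Four State Models

Let $N=1$ and $M=2$, so that $G$ is a row vector and (B) holds automatically. Steiner and Greeno [1969, Table 1] list several sufficient restrictions for this case. Equation (6) gives a complete criterion. Its two alternatives are analogous to the two classical sufficient conditions for a function of a Markov chain to be Markov [Burke & Rosenblatt, 1958; Kemeny & Snell, 1960].

*Corollary 2.* If $N=1$ and $M=2$, then $T$ belongs to the G. A. N. for the error start if and only if $GC$ is a multiple of $G$ or $Cb$ is a multiple of $b$.

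*Proof.* Put $a_J=GC^Jb$. Either alternative gives $a_J=a_0\beta^J$ for some real $\beta$. If $a_0=0$, we may take $\beta=0$. Otherwise $0\le\beta<1$, because the $a_J$ are nonnegative and summable. So (6) holds.

Conversely, (6) gives

$$
0=a_0a_2-a_1^2=\det\begin{bmatrix}G\\GC\end{bmatrix}\,\det\begin{bmatrix}b&Cb\end{bmatrix}.
$$

One of the two determinants vanishes, which gives the corresponding alternative. ∎

For example, consider the short-term memory model in equation (56) of Steiner and Greeno [1969]. There $b$ and both columns of $C$ are multiples of a single vector. Hence $Cb$ is a multiple of $b$, and the model belongs to the G. A. N.
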